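# Sharp Thresholds for Sparse Sensing Matrices of Logarithmic Degree: Regular and Preferential Designs Below the Gaussian Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many measurements $\ell_1$ decoding needs when the sensing matrix comes from an LDPC-type ensemble. The columns are independent and fall into finitely many classes, each with degree of order $\log(n/k)$. The $k$-sparse signal is independent of the matrix, $k/n\to0$, and $k\ge\log^5(n/k)$. We show that recovery is governed by one inequality per class on a single Poisson check node. These inequalities are sufficient for weighted $\ell_1$ minimization. Up to an arbitrarily small slack, they are necessary for every separable convex regularizer that is the same within each class.

For regular sensing of signed signals, the optimum over degree distributions is $(C+o(1))k\log(n/k)$ measurements, with an explicit $C<1.947$. This is below the constant $2$ of Gaussian matrices, and irregular degrees do not improve it. Preferential sensing, which combines unequal degrees with unequal weights, does strictly better. For nonnegative signals and 0/1 matrices whose rows meet $c$ nonzero entries on average, it attains every constant above $1/\Gamma(c)$, where $\Gamma(c)=-\int_0^c\log(1-e^{-t})\,dt$. This constant tends to $6/\pi^2$ as $c\to\infty$. We prove it optimal when no type of row meets more than two nonzero entries on average.

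## 1. Introduction

Consider the sensing relation $y=Ax^\natural+w$, where $A\in\mathbb R^{m\times n}$ and $x^\natural$ is $k$-sparse, together with the regularized M-estimator

$$\hat x\in\arg\min_z\ \frac1{2\sigma^2}\|y-Az\|_2^2+\sum_i\phi_i(z_i).\tag{1}$$

Zhang, Abdi and Fekri [1] proposed to design a sparse $A$ for (1) in the way LDPC codes are designed. One chooses the degree distributions of the graph of $A$ so as to minimize $m$, subject to a density evolution (DE) condition. They studied *regular sensing*, with one regularizer for all entries, and *preferential sensing*, where a high-priority block has its own degrees and regularizer. Their DE rests on a Gaussian approximation and is heuristic. It suggests $m\ge c_0k\log(n/k)$ with an unspecified $c_0$, and in their experiments preferential sensing lowers the error of the whole signal.

Three questions remain. What is the optimal value of this design problem? Can a sparse matrix need fewer measurements than a dense Gaussian one? Do unequal degrees really save measurements? We answer them for very sparse signals and logarithmic degrees.

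**Related work.** For Gaussian matrices and $k/n\to0$, the threshold of $\ell_1$ minimization is $(2+o(1))k\log(n/k)$, for both signed and nonnegative signals [2]. The Gaussian phase transition is universal over a large class of dense matrices [3], and sparse matrices follow it closely in experiments [4, 5].

Rigorous $\ell_1$ guarantees for sparse matrices come from expansion [4, 6] or from LP decoding of codes [7]. They give the right order of $m$, without a sharp constant. For nonnegative signals, the message passing decoder of counter braids needs about $2.08\,k\log(n/k)$ measurements [8]. Verification decoders [9] can use fewer, but rely on exact coincidences between measurements. For Gaussian matrices, weights and column scalings have been used to exploit known differences in sparsity [10, 11].

To our knowledge, no LDPC ensemble was known to go below the constant $2$ under $\ell_1$ decoding. Our lower bounds concern these ensembles only, since specially structured matrices can do much better [12, 13].

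Several ingredients are borrowed. The achievability proof combines an inexact dual certificate, as in [14], with the expansion estimate of [4]. The converse compares half-space measures with Cramér transforms, as in [15], and is akin to capacity calculations for perceptrons [16]. The layered design is inspired by successive decoding with power allocation [17] and by the count-min sketch [18].

**Contributions.** All results hold under the assumptions of Sec. 2.

- **Density evolution.** We give a rigorous recovery criterion with a matching converse (Theorem 1).
- **Regular sensing.** We solve the design problem for signed signals (Theorem 2). Equal column degrees are optimal, and $m=1.95\,k\log(n/k)$ suffices.
- **Preferential sensing.** For signed signals, two priority levels strictly beat every regular sensing design, even if all entries are statistically alike (Theorem 3). For nonnegative signals, layered designs need less than a third of the Gaussian number of measurements. They are optimal among designs with row loads at most $2$ (Theorem 4).

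**Organization.** Sec. 2 describes the problem. Secs. 3 and 4 treat regular and preferential sensing. Sec. 5 covers noise, Sec. 6 lists numerical values, and Sec. 7 concludes. The proofs of the theorems are in the appendices.

## 2. Problem Description

We consider two models. In the *signed* model, the signal lies in $\mathcal X=\mathbb R^n$ and $\xi$ is uniform on $\{\pm1\}$. In the *nonnegative* model, $\mathcal X=\mathbb R^n_+$ and $\xi=1$. The support $S$ and the signs of $x^\natural$ are fixed before $A$ is drawn. Put $k=|S|$ and $\ell=\log(n/k)$. We make two assumptions.

- **Ensemble.** The coordinates are split into $J$ classes. Class $j$ has $n_j$ coordinates, of which $k_j$ form $S_j\subseteq S$, and $\ell_j=\log(n_j/k_j)$.

  The rows are split into finitely many types. Row $a$ has type $s_a$, and type $s$ has limiting frequency $\rho_s>0$. Let $\mathsf s$ have law $\rho$. Each class has a positive function $\gamma_j$ on the types, with $\mathbb E\gamma_j(\mathsf s)=1$.

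  The columns are independent. A column of class $j$ draws $d_j$ rows independently, with probabilities proportional to $\gamma_j(s_a)$, conditioned on the rows being distinct. It has independent copies of $\xi$ in those rows and zeros elsewhere.

- **Scaling.** The quantities $J,\rho,\gamma_j$ are fixed, while $\ell\to\infty$, $k\ge\ell^5$, $k_j\asymp k$, $\ell_j\asymp\ell$, and
$$k_jd_j/m\to c_j\in(0,\infty),\qquad \ell_j/d_j\to r_j\in(0,\infty).$$

We call these data a *design*. The classes and types play the roles of the variable and check degree distributions of [1]. Here the check degrees are prescribed in expectation only. Note that $d_j\asymp\ell$ and $m\asymp k\ell$.

A row of type $s$ meets $\sum_jc_j\gamma_j(s)$ support columns on average, and we call this number its *load*. The load of the design is $c=\sum_jc_j$. Its *rate* is
$$R=\sum_jc_jr_j=\lim\frac1m\sum_jk_j\ell_j .$$

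If $S$ is a uniformly random $k$-set, we call the signal *homogeneous*. Any parameters $(c_j,r_j)$ can then be realized, by taking
$$n_j\sim(c_jr_j/R)\,n,\qquad d_j\sim\ell/r_j,\qquad m\sim k\ell/R .$$

For class weights $\beta_j>0$, let $\|z\|_\beta=\sum_j\beta_j\sum_{i\in\text{class }j}|z_i|$. The noiseless decoder is
$$\min\{\|z\|_\beta:\ z\in\mathcal X,\ Az=Ax^\natural\}.\tag{2}$$
It *succeeds* if $x^\natural$ is its unique solution.

Our converses allow more decoders. We call $S$ *convexly recoverable* if there are convex functions $\phi_1,\dots,\phi_J$ on $[0,1]$ such that the indicator $1_S$ is the unique minimizer of
$$\sum_j\sum_{i\in\text{class }j}\phi_j(z_i)\quad\text{over}\quad\{z\in[0,1]^n:\ Az=A1_S\}.$$
The functions may depend on $A$ and $S$. Success of (2) depends only on the support and the signs, and the signs can be absorbed into the columns. So a converse for convex recoverability is also a converse for (2).

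**Notations.** Logarithms are natural, and "w.h.p." means with probability tending to one. The columns of $A$ are $A_i$, and those outside $S$ are called *null*. The letter $K$ denotes positive constants that do not depend on $n$ and may change from line to line.

## 3. Sensing Matrix for Regular Sensing

### 3.1 Density evolution

We first describe what one check node sees. Given $\mathsf s$, let $Z_1,\dots,Z_J$ be independent, where $Z_j$ is the sum of a Poisson$(c_j\gamma_j(\mathsf s))$ number of independent copies of $\xi$. A *rule* is a bounded function $f=f(\mathsf s,Z_1,\dots,Z_J)$. For $\tau>0$ and an independent $\xi$, define
$$\mu_j=\frac{\mathbb E[Z_jf]}{c_j},\qquad \Lambda_j(\tau)=\log\mathbb E\big[\gamma_j(\mathsf s)e^{\tau\xi f}\big],\qquad \mathcal E_j(f,\tau)=\tau\mu_j-\Lambda_j(\tau).$$

Informally, each row sends the message $f$. A support column of class $j$ collects a total of about $d_j\mu_j$. A null column reaches that level with probability at most about $e^{-d_j\mathcal E_j}$, and the class has about $e^{d_jr_j}$ null columns per support column. One should therefore compare $\mathcal E_j$ with $r_j$.

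In the nonnegative model, adding a constant to $f$ does not change $\mathcal E_j$, so we may take $f>0$ when defining weights. In the signed model $\Lambda_j\ge0$, so $\mathcal E_j>0$ implies $\mu_j>0$.

**Theorem 1.** *Consider a design in either model.*

*(a) Suppose that a rule $f$ and numbers $\tau_j>0$ satisfy $\mathcal E_j(f,\tau_j)>r_j$ for all $j$. Put $\beta_j=d_j\mu_j$. There are constants $\kappa,K>0$ such that w.h.p.*
$$\|x^\natural+h\|_\beta-\|x^\natural\|_\beta\ \ge\ \kappa\ell\|h\|_1-K\|Ah\|_1\tag{3}$$
*for every $x^\natural$ with the given support and signs, and every $h$ with $x^\natural+h\in\mathcal X$. In particular, (2) succeeds w.h.p.*

*(b) Suppose that the probability that $S$ is convexly recoverable does not tend to zero. Then for every small $\eta>0$ there are a rule $f$ and numbers $\tau_j>0$ such that $\mathcal E_j(f,\tau_j)\ge r_j-6\eta$ for all $j$, where the $\mathcal E_j$ are computed with loads $(1-\eta)c_j$.*

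The proof is in Appendices A and B.

### 3.2 Sensing matrix design

In regular sensing, all entries share one regularizer and all columns choose their rows from the same law. The degrees may still be irregular on both sides.

Let $Z$ be the difference of two independent Poisson$(c/2)$ variables. Let $\theta>0$ be the unique solution of $\mathbb E\sqrt{\theta^{-2}+Z^2}=c$, and set
$$\Gamma_\pm(c)=\mathbb E[Z\operatorname{arsinh}(\theta Z)]-c\log(c\theta),\qquad \Gamma^*_\pm=\max_{c>0}\Gamma_\pm(c).$$
Appendix C shows that the maximum is attained and that
$$\Gamma_\pm(c)=\sup_f\{\mathbb E[Zf(Z)]-c\log\mathbb E\cosh f(Z)\}.\tag{4}$$

**Theorem 2.** *Consider a homogeneous signal in the signed model.*

*(a) With one class, one row type and load $c$, unweighted $\ell_1$ minimization succeeds w.h.p. if $R<\Gamma_\pm(c)$. It fails w.h.p. if $R>\Gamma_\pm(c)$.*

*(b) Take any design with $\gamma_1=\dots=\gamma_J$ and $R>\Gamma_\pm^*$. Then w.h.p. $S$ is not convexly recoverable with $\phi_1=\dots=\phi_J$.*

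*Hence the optimal constant for regular sensing is $C=1/\Gamma^*_\pm$. Moreover, $C<1.947$.*

### 3.3 Example of regular sensing with the $\ell_1$ regularizer

Take $c=0.8$. Then $|Z|$ equals $0,1,2$ with probabilities $0.524149$, $0.388997$, $0.075804$, and $\mathbb E[|Z|;|Z|\ge3]=0.03431$, to the digits shown.

Let $f$ be odd, with $f(1)=1.7$, $f(2)=2.4$, and $f(z)=2.8$ for $z\ge3$. This gives $\mathbb E[Zf]>1.1212$ and $\mathbb E\cosh f<2.1368$. By (4),
$$\Gamma_\pm(0.8)>1.1212-0.8\log2.1368>0.5137,$$
which proves $C<1.947$. So a random $\{0,\pm1\}$ matrix with $\lceil1.95\,k\ell\rceil$ rows and $\lceil1.56\,\ell\rceil$ nonzero entries per column succeeds w.h.p.

**Remark 1.** Replacing $\log\mathbb E\cosh f$ in (4) by its Gaussian approximation $\frac12\mathbb Ef^2$ gives the value $1/2$ for every $c$. A DE that tracks only means and variances cannot see the gain.

## 4. Sensing Matrix for Preferential Sensing

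### 4.1 Density evolution

Now each class has its own weight. Theorem 1 applies as it stands, and it also supplies the weights. What is new is that each class has its own tilt $\tau_j$, so one rule can serve different classes at different scales.

Multiplying the $j$th inequality by $c_j$ and summing shows that the best rate at given loads is governed by
$$\sum_jc_j\mathcal E_j=\mathbb E\Big[f\sum_j\tau_jZ_j\Big]-\sum_jc_j\Lambda_j(\tau_j).\tag{5}$$

### 4.2 Sensing matrix design

**Theorem 3.** *For a homogeneous signal in the signed model, there is a design with two classes, one row type and $R>\Gamma^*_\pm$ for which (2) succeeds w.h.p. with suitable weights.*

Thus irregular degrees save no measurements under a common regularizer, but they do save measurements once the weights are matched to them. For nonnegative signals the saving is large. Put
$$\Gamma(c)=-\int_0^c\log(1-e^{-t})\,dt,\qquad \Gamma_0(c)=\mathbb E[N\log(N/c)],\quad N\sim\text{Poisson}(c).$$
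Note that $\Gamma(c)\uparrow\pi^2/6$.

Let the signal consist of finitely many blocks, for example a high-priority and a low-priority one. Block $b$ has a uniformly random support of size $k_b\asymp k$ and log-ratio $\ell_b\asymp\ell$. Put $I=\sum_bk_b\ell_b$, and assume that the shares $k_b\ell_b/I$ converge.

**Theorem 4.** *Consider the nonnegative model.*

*(a) Let $c>0$ and $0<R<\Gamma(c)$. The blocks can be subdivided into classes so that a design with one row type, load $c$ and $m\sim I/R$ makes (2) succeed w.h.p. with suitable weights.*

*(b) Take any design of load $c$ in which every row type has load at most $2$. If $R>\Gamma(c)$, then w.h.p. $S$ is not convexly recoverable.*

*(c) With one class, one row type and any load $c$, (2) succeeds w.h.p. if $R<\Gamma_0(c)$. It fails w.h.p. if $R>\Gamma_0(c)$.*

Theorems 3 and 4 are proved in Appendices C and D.

### 4.3 Example of preferential sensing with two levels

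The design in Theorem 4(a) is layered. Order the classes by increasing priority and put $t_j=c_1+\dots+c_j$. Appendix D shows that any
$$r_j<-\log(1-e^{-t_j})\tag{6}$$
is allowed. This is the exponent with which a null column of class $j$ hits only rows already occupied by support columns of classes $1,\dots,j$. The single linear program (2) thus performs as if the higher priorities had been decoded and subtracted first.

For a homogeneous signal, take $c_1=0.4$ and $c_2=0.8$. About $39\%$ of the entries get high priority and degree about $2.79\,\ell$, and the rest get degree about $0.90\,\ell$. Then $m=1.37\,k\ell$ suffices. With many layers and load $2$, $m=0.665\,k\ell$ suffices.

## 5. Generalization to Noisy Measurements

Every successful design above is stable for the estimator (1).

**Corollary 5.** *Under the hypothesis of Theorem 1(a), the following holds w.h.p. For all $\sigma>0$ and all $w$ with $\|w\|_2\le2\sigma\sqrt m$, every minimizer $\hat x$ over $\mathcal X$ of*
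$$\frac1{2\sigma^2}\|y-Az\|_2^2+\frac1\sigma\|z\|_\beta$$
*satisfies $\|\hat x-x^\natural\|_1\le K\sigma k$. The constant $K$ depends on the design and the rule.*

*Proof.* Let $h=\hat x-x^\natural$, and let $\Delta$ be the left side of (3). Optimality gives
$$\tfrac12\|Ah-w\|_2^2+\sigma\Delta\le\tfrac12\|w\|_2^2,$$
so $\Delta\le2\sigma m$. By (3), $\Delta\ge-K\sqrt m\|Ah\|_2$. Inserting this in the same inequality gives $\|Ah\|_2\le K\sigma\sqrt m$. Now (3) yields $\kappa\ell\|h\|_1\le K\sigma m$, and $m\asymp k\ell$. ∎

## 6. Numerical Values

The table evaluates the threshold value of $m/(k\ell)$ from the formulas above. The Gaussian value is $2$ in both models.

| Load $c$ | 0.5 | 0.8 | 1 | 2 |
|---|---|---|---|---|
| Signed, one class: $1/\Gamma_\pm$ | 1.992 | 1.945 | 1.951 | 1.980 |
| Nonnegative, one class: $1/\Gamma_0$ | 1.986 | 1.790 | 1.744 | 1.755 |
| Nonnegative, preferential: $1/\Gamma$ | 1.102 | 0.884 | 0.809 | 0.665 |

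Numerically, $C\approx1.945$, attained near $c=0.8$. The best one-class nonnegative constant is about $1.724$, attained near $c=4/3$. These are limits as $n/k\to\infty$, and we make no claim about the speed of convergence.

## 7. Conclusions

For LDPC-type ensembles of logarithmic degree, the design of a sensing matrix for $\ell_1$ decoding reduces to a variational problem on one Poisson check node. Sparse matrices beat Gaussian ones, and preferential sensing lowers the number of measurements needed for the whole signal.

Two optimizations remain open. We have not computed the best preferential constant for signed signals. For nonnegative signals, the constant $6/\pi^2$ is approached as the load grows, but our converse covers only loads up to $2$. The method does not extend directly, because Lemma 3 below is false at $t=3$.

## Appendix A. Proof of Theorem 1(a)

Let $P_j$ be the law of a column of class $j$, and let $\tilde P_j$ be the law of its $d_j$ edges before conditioning on distinct rows. An *edge* is a pair (row, sign). A repeated row has probability $O(\ell^2/m)=o(1)$, so $P_j\le(1+o(1))\tilde P_j$. The law of the row of an edge is within a constant factor of uniform.

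For $S'\subseteq S$, the *state* of a row consists of its type and the numbers of edges of each class and sign that it receives from $S'$.

**Lemma 1.** *W.h.p., simultaneously for all $S'\subseteq S$, the fraction of rows in any fixed state is within $o(1)$ of its probability in the Poisson model of Sec. 3.1 with loads $|S'\cap S_j|d_j/m$.*

*Proof.* Under the laws $\tilde P_j$, the expected fraction is as claimed, by the Poisson approximation of the binomial law. Changing one of the $O(m)$ edges changes the fraction by at most $2/m$. By the bounded differences inequality, a deviation $\epsilon$ has probability at most $2e^{-\epsilon^2m/K}$. The union over $S'$ and the conditioning together cost a factor $e^{O(k)}=e^{o(m)}$. ∎

The next lemma adapts an argument of [4] to unequal degrees.

**Lemma 2.** *For each $\epsilon>0$ there is $\alpha>0$ such that w.h.p.*
$$(\min_jd_j)\,\|h_T\|_1\le\|Ah\|_1+4\epsilon\ell\|h\|_1\qquad\text{for all }h\text{ and all }|T|\le\alpha k .$$

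*Proof.* Expose the edges of $t$ columns one at a time. Call an edge a *collision* if its row has already been hit. Under $\tilde P_j$, each edge is a collision with conditional probability at most $Kt/k$. The probability that some $t$ columns have more than $\epsilon\ell t$ collisions is therefore at most
$$\binom nt2^{K\ell t}(Kt/k)^{\epsilon\ell t}\le\big[e^{K\ell}(t/k)^{\epsilon\ell-1}\big]^t .$$
For small $\alpha$, this is at most $e^{-\ell t}$ for all $t\le2\alpha k$. So w.h.p. there is no such set of columns.

Sort the coordinates by decreasing $|h_i|$ into blocks $T_0,T_1,\dots$ of size $t=\lfloor\alpha k\rfloor$. In each row hit by $T_0$, keep the first edge and bound the others by the triangle inequality. This gives
$$\|Ah\|_1\ge\sum_{i\in T_0}d_i|h_i|-2\Sigma_1-\Sigma_2 ,$$
where $d_i$ is the degree of column $i$. Here $\Sigma_1$ sums $|h_i|$ over the collisions inside $T_0$, and $\Sigma_2$ sums $|h_i|$ over the edges from later blocks into rows hit by $T_0$.

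Apply the collision bound to each initial segment of $T_0$ and sum by parts. This gives $\Sigma_1\le\epsilon\ell\|h\|_1$. For $b\ge1$, block $T_b$ contributes at most $2\epsilon\ell t$ edges to $\Sigma_2$, each with $|h_i|\le\|h_{T_{b-1}}\|_1/t$. Hence $\Sigma_2\le2\epsilon\ell\|h\|_1$. Finally, $\|h_T\|_1\le\|h_{T_0}\|_1$. ∎

**The certificate.** Absorb the signs of $x^\natural$ into the columns, which does not change the law of $A$. Set
$$Z_{ja}=\sum_{i\in S_j}A_{ai},\qquad u_a=f(s_a,Z_{1a},\dots,Z_{Ja}),\qquad v_i=\langle A_i,u\rangle .$$
Write $\beta_i$ for the weight of coordinate $i$. Then $|v_i|$ and $\beta_i$ are at most $K\ell$.

**Null columns.** These are independent of $u$. By Lemma 1, the log-moment generating function of $\xi u_a$ for an edge of class $j$ tends to $\Lambda_j$. Choose $\zeta>0$ with $\tau_j(\mu_j-\zeta)-\Lambda_j(\tau_j)>r_j+\zeta$ for all $j$. On the event of Lemma 1 and for large $n$, Chernoff's bound gives
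$$\mathbb P\big(v_i>\beta_i-\zeta d_j\mid u\big)\le e^{-\ell_j-\zeta d_j/2}.$$
In the signed model the same holds for $-v_i$. Call a null column *bad* if it has $v_i>\beta_i-\zeta d_j$ or, in the signed model, $-v_i>\beta_i-\zeta d_j$. Since $n_je^{-\ell_j}=k_j$, w.h.p. only $o(k)$ null columns are bad.

**Support columns.** Fix $i\in S_j$ and condition on the other support columns. Outside an event of probability $o(1)$, we can couple $v_i$ with a sum of $d_j$ bounded i.i.d. terms. By Lemma 1, their mean tends to
$$\mathbb E[\gamma_j(\mathsf s)\,\xi f(\mathsf s,Z+\xi\mathbf 1_j)]=\mu_j .$$
Here $\mathbf 1_j$ is the $j$th unit vector, and we used the Poisson identity $\mathbb E[Ng(N)]=\mathbb EN\cdot\mathbb Eg(N+1)$.

Likewise, each edge of column $i$ has probability bounded away from zero of landing in a *private* row, that is, a row hit by no other support column.

Fix $\epsilon>0$. Call $i$ *bad* unless $|v_i-\beta_i|\le\epsilon\ell$ and $i$ has at least $\ell/K$ private rows. By the law of large numbers and Markov's inequality, w.h.p. only $o(k)$ support columns are bad.

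**Conclusion.** Let $H_1,H_0,H_B$ be the $\ell_1$ norms of $h$ on the good support columns, the good null columns and the bad columns. Put $H=\|h\|_1$ and $Y=\|Ah\|_1/\ell$. The left side $\Delta$ of (3) satisfies
$$\Delta\ge\sum_{i\in S}(\beta_i-v_i)h_i+\sum_{i\notin S}(\beta_i|h_i|-v_ih_i)+\langle u,Ah\rangle .$$
In the nonnegative model, $h_i\ge0$ for $i\notin S$. So in both models
$$\Delta/\ell\ge H_0/K-\epsilon H-KH_B-KY .$$

In a private row $a$ of column $i$, the number $|h_i|$ is at most $|(Ah)_a|$ plus the sum of $|h_{i'}|$ over the null columns hitting $a$. Summing over private rows gives
$$H_1\le K(H_0+H_B+Y).$$
Lemma 2 gives $H_B\le K(\epsilon H+Y)$.

These three inequalities yield $\Delta/\ell\ge(1/K-K\epsilon)H-KY$, with $K$ independent of $\epsilon$. Taking $\epsilon$ small proves (3). ∎

## Appendix B. Proof of Theorem 1(b)

Fix $\eta>0$ with $6\eta<\min_jr_j$ and $\eta<1/2$. Let $N_a$ be the number of support columns hitting row $a$. Since $\mathbb E\sum_aN_a^2=O(m)$, there are arbitrarily large $n$ with a realization in which all of the following hold:

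- $S$ is convexly recoverable;
- $\sum_aN_a^2\le Km$;
- the conclusion of Lemma 1;
- the conclusion of Step 2 below.

We work with such a realization.

**Step 1: a separating vector.** Let $\mathcal H$ be the simplex of vectors $h$ with $h_S\le0$, $h_{S^c}\ge0$ and $\|h\|_1=1$. For $i$ in class $j$, put $b_i=\phi_j(1)-\phi_j(0)$. By convexity and uniqueness, $\langle b,h\rangle>0$ whenever $h\in\mathcal H$ and $Ah=0$.

So the compact convex set $\{(Ah,\langle b,h\rangle):h\in\mathcal H\}$ can be strictly separated from the ray $\{0\}\times(-\infty,0]$. This gives $u$ and $t\ge0$ such that
$$\langle A_i,u\rangle>tb_i\quad(i\in S),\qquad \langle A_i,u\rangle<tb_i\quad(i\notin S).\tag{7}$$

**Step 2: empty half-spaces have small measure.** We use the $\epsilon$-net theorem [19]. Consider a family of VC dimension $D$ and an i.i.d. sample of size $M\ge\max(D,8/\epsilon)$. The probability that some member of measure above $\epsilon$ misses the sample is at most $2(2eM/D)^D2^{-\epsilon M/2}$.

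Apply this to half-spaces, for which $D=m+1$, and to the null columns of class $j$, with $\epsilon=Km\ell/n_j$. W.h.p., every half-space containing no such column has $P_j$-measure at most $e^{-\ell_j+o(\ell)}$. By (7),
$$P_j\{a:\langle a,u\rangle\ge\langle A_i,u\rangle\}\le e^{-\ell_j+o(\ell)}\qquad(i\in S_j).\tag{8}$$

**Step 3: discarding atypical columns.** The *value* of an edge $(a,\xi)$ is $X=\xi u_a$. Let $\bar F(x)$ be the probability that $X\ge x$ when the row is uniform. For a small $\delta>0$, choose $q$ such that $X\ge q$ has probability at least $\delta$ and $X>q$ has probability at most $\delta$. In the signed model, $q\ge0$.

For a support column $i$ with edge values $x_1,x_2,\dots$, let
$$\omega_i=\sum_{l:\,x_l>q}\log\frac K{\bar F(x_l)} .$$
Here $K$ is large enough that an edge of any class has value at least $x$ with probability at least $\bar F(x)/K$. Since $\bar F(X)$ stochastically dominates a uniform variable, Cauchy–Schwarz gives
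$$\sum_{i\in S}\omega_i\le\Big(\sum_aN_a^2\Big)^{1/2}\Big(2m\int_0^\delta\log^2(K/t)\,dt\Big)^{1/2}.$$
For small $\delta$, at most $\eta k_j/2$ columns of $S_j$ therefore have $\omega_i>\eta d_j$.

Edges with $\bar F(x_l)<\ell^{-3}$ lie in at most $2m\ell^{-3}$ rows. By Cauchy–Schwarz, the support has only $O(m\ell^{-3/2})=o(k)$ such edges.

We can thus choose $S'_j\subseteq S_j$, of size $k_j'=\lceil(1-\eta)k_j\rceil$, whose columns have no such edge and satisfy $\omega_i\le\eta d_j$. From now on $\delta$ is fixed.

**Step 4: a lower bound for the left side of (8).** Let $g(x)=(q-x)_+$, and let $\mathbb E_j$ denote expectation over one edge of class $j$. Define
$$\psi_j(\tau)=-\log\mathbb E_je^{-\tau g(X)},\qquad I_j(s)=\sup_{\tau\ge0}\{\psi_j(\tau)-\tau s\}.$$
Fix $i\in S_j'$, write $d=d_j$, and put $s_i=d^{-1}\sum_lg(x_l)$.

There is an exponential tilt $Q$ of the edge law with $\mathbb E_Qg\le s_i$ and relative entropy $I_j(s_i)$. If $s_i=0$, it is the law conditioned on $g=0$. The density of $Q$ is at most $K/\delta$, because $g=0$ has probability at least $\delta/K$. Hence its log-density has bounded second moment under $Q$.

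Draw $d$ independent edges as follows.

- At each position with $x_l>q$, condition on $X\ge x_l$.
- At $\lceil d^{3/4}\rceil$ of the remaining positions (all of them if there are fewer), condition on $X\ge q$.
- At the other positions, use $Q$.

By Markov's inequality, the sum of $g$ over the new edges is at most $ds_i$ with probability at least $d^{-1/4}$. On that event, the new values sum to at least $\sum_lx_l$.

By Chebyshev's inequality, the total log-density of the $Q$-edges exceeds $dI_j(s_i)+d^{3/4}$ with probability $O(d^{-1/2})$. Each edge falls in a given row with probability $O(\ell^3/m)$. A row is therefore repeated with probability $O(\ell^5/m)=O(1/\ell)$.

Changing measure, we find that the left side of (8) is at least $\exp(-dI_j(s_i)-\omega_i-o(\ell))$. Hence, for large $n$,
$$I_j(s_i)\ge r_j-2\eta\qquad(i\in S'_j).$$

**Step 5: averaging.** The function $I_j$ is nonincreasing, so the last inequality also holds at the average $\bar s_j$ of the $s_i$ over $S'_j$. Thus some $\tau_j>0$ satisfies $\psi_j(\tau_j)-\tau_j\bar s_j\ge r_j-3\eta$.

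In the nonnegative model, put $f_a=-g(u_a)$. In the signed model, let $f_a$ be $u_a$ clipped to $[-q,q]$. Define
$$Z'_{ja}=\sum_{i\in S'_j}A_{ai},\qquad \hat\mu_j=\frac{\sum_aZ'_{ja}f_a}{k_j'd_j},\qquad \hat\Lambda_j=\log\mathbb E_je^{\tau_j\xi f_a}.$$
We claim that
$$\tau_j\hat\mu_j-\hat\Lambda_j\ge r_j-4\eta.\tag{9}$$

In the nonnegative model, the left side equals $\psi_j(\tau_j)-\tau_j\bar s_j$, so (9) holds.

In the signed model, $g(\xi u_a)\ge q-\xi f_a$, which gives $\bar s_j\ge q-\hat\mu_j$. Equality holds unless $\xi u_a<-q$. That event has probability at most $K\delta$, and on it $e^{-\tau_j(q-\xi f_a)}$ takes its smallest possible value. Therefore
$$\psi_j(\tau_j)\le\tau_jq-\hat\Lambda_j-\log(1-K\delta).$$
This proves (9), provided that $\delta$ was chosen small enough.

**Step 6: passing to the Poisson model.** We first need bounds that do not depend on $n$.

In the nonnegative model, $f_a\le0$, and $f_a=0$ with probability at least $\delta/K$. So (9) gives
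$$0\ge\tau_j\hat\mu_j\ge\hat\Lambda_j\ge\log(\delta/K).$$

In the signed model, $\hat\Lambda_j\ge\tau_jq+\log(\delta/K)$. By Lemma 1, a positive fraction of the rows receive edges of both signs from $S_j'$. Hence $\hat\mu_j\le(1-\zeta)q$ for a constant $\zeta>0$, and (9) gives
$$\tau_j|f_a|\le\tau_jq\le\zeta^{-1}\log(K/\delta).$$

Now take a large constant $M$. If $\|z\|_\infty\le M$, let $f(s,z)$ be the average of $f_a$ over the rows with $(s_a,Z'_{1a},\dots,Z'_{Ja})=(s,z)$. Otherwise let $f(s,z)=0$. By Lemma 1, each of these finitely many values of $(s,z)$ has frequency $1+o(1)$ times its probability under the loads $(1-\eta)c_j$.

Jensen's inequality gives
$$e^{\Lambda_j(\tau_j)}\le(1+o(1))e^{\hat\Lambda_j}+K\,\mathbb P(\|Z\|_\infty>M).$$
Since $e^{\hat\Lambda_j}\ge\delta/K$, we get $\Lambda_j(\tau_j)\le\hat\Lambda_j+\eta$ for large $M$ and $n$.

Similarly, $\tau_j\mu_j\ge\tau_j\hat\mu_j-\eta$. In the nonnegative model, this holds because the omitted rows contribute nonpositive terms and $\tau_j\hat\mu_j$ is bounded. In the signed model, it holds because $\tau_j|f_a|$ is bounded and $\sum_aN_a^2\le Km$.

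Together with (9), this gives $\mathcal E_j(f,\tau_j)\ge r_j-6\eta$. ∎

## Appendix C. Proofs of Theorems 2 and 3

Unbounded rules below are understood to be clipped at a high level. By dominated convergence, this changes each $\mathcal E_j$ arbitrarily little.

**Formula (4).** We have
$$-c\log D=\max_{\theta>0}\{c-c\log(c\theta)-D/\theta\}.$$
Insert $D=\mathbb E\cosh f$ and maximize over $f$ pointwise. The maximizer is $f(z)=\operatorname{arsinh}(\theta z)$.

The derivative in $\theta$ of the resulting expression is $\theta^{-1}(\mathbb E\sqrt{\theta^{-2}+Z^2}-c)$. The bracket decreases from $+\infty$ to $\mathbb E|Z|-c<0$. This proves (4), and shows that $\theta$ is unique and $\Gamma_\pm$ is continuous.

**The maximum is attained.** Write $Z=N^+-N^-$. Then $\mathbb E[Zf]/c=\mathbb E[\varrho\,\xi f]$, where $\varrho=2N^\xi/c$ is a probability density with $\mathbb E\varrho^2=1+2/c$. The Gibbs variational inequality gives
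$$\Gamma_\pm(c)\le c\,\mathbb E[\varrho\log\varrho]\le c\log(1+2/c).$$
This tends to $0$ as $c\to0$.

As $c\to\infty$, put $t=1/\theta$. The equation for $\theta$ implies $c^2-c\le t^2\le c^2$. Using $\sqrt{1+x}\ge1+x/2-x^2/8$ and $\mathbb EZ^4=3c^2+c$, it also implies $c-t\ge\frac12-o(1)$. Hence
$$\Gamma_\pm(c)\le c/t-c\log(c/t)\le c/t-(c-t)\le\tfrac12+o(1).$$
By Sec. 3.3, $\Gamma_\pm(0.8)>1/2$, so the maximum is attained at some $c^*$.

**Proof of Theorem 2.** With one class and one row type, $R=cr_1$ and $\sup_{f,\tau}c\,\mathcal E_1=\Gamma_\pm(c)$. Part (a) follows from Theorem 1 and continuity.

For (b), suppose that recovery with a common regularizer has probability not tending to zero. Write $\gamma$ for the common $\gamma_j$. Passing to a subsequence, let one fixed class have the largest degree $d$.

All thresholds in (7) are equal. So (8) holds for *every* support column, with $P_j$ the law of that class. Pad the edge values of each support column with zeros until there are $d$ of them. Since $0\le q$, Steps 4–6 apply with this one null law, a single tilt, and the set $S'=\bigcup_jS'_j$.

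Put $\tilde c=\lim|S'|d/m$ and $r=\lim\ell/d$, so that $\tilde c\,r=(1-\eta)R$. Absorbing the tilt into $f$, we obtain a rule with
$$\mathbb E[Zf]-\tilde c\log\mathbb E[\gamma(\mathsf s)\cosh f]\ \ge\ \tilde c\,(r-6\eta)=(1-\eta)R-O(\eta).$$
Here $Z=\sum_jZ_j$ has load $c'\gamma(\mathsf s)$ given $\mathsf s$, with $c'=(1-\eta)c$.

The logarithm is nonnegative and $\tilde c\ge c'$, so we may replace $\tilde c$ by $c'$ on the left. By Jensen's inequality,
$$\log\mathbb E[\gamma(\mathsf s)\cosh f]\ge\mathbb E\big[\gamma(\mathsf s)\log\mathbb E(\cosh f\mid\mathsf s)\big].$$
By (4), the left side is then at most $\mathbb E\,\Gamma_\pm(c'\gamma(\mathsf s))\le\Gamma_\pm^*$. Letting $\eta\to0$ gives $R\le\Gamma^*_\pm$. ∎

**Proof of Theorem 3.** Let $f^*(z)=\operatorname{arsinh}(\theta z)$ be optimal at $c^*$. Take loads $(c^*,\epsilon)$ and tilts $(1,\tau)$ with $\tau$ large. Use the rule
$$f=\begin{cases}f^*(Z_1),&Z_2=0,\\ \operatorname{sign}(Z_2)\log\tau,&Z_2\ne0.\end{cases}$$
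Both $\mathbb P(Z_2\ne0)$ and $\mathbb E|Z_2|$ equal $\epsilon+O(\epsilon^2)$. So for fixed $\tau$ and $\epsilon\to0$,
$$c^*\mathcal E_1\ge\Gamma_\pm^*-K\tau\epsilon-O(\epsilon^2),\qquad \mathcal E_2\to\tau\log\tau-\log\mathbb E\cosh(\tau f^*),$$
with $K$ independent of $\tau$.

We have $\cosh(\tau f^*)\le(K(1+N))^\tau$, where $N=N^++N^-$ is Poisson$(c^*)$. The inequality $x^\tau\le(\tau/\log\tau)^\tau\tau^x$ then gives
$$\log\mathbb E\cosh(\tau f^*)\le\tau\log\tau-\tau\log\log\tau+K\tau .$$
So the limit of $\mathcal E_2$ is at least $\tau\log\log\tau-K\tau$.

Choose $\tau$ large and then $\epsilon$ small. Both exponents are then positive, and $c^*\mathcal E_1+\epsilon\mathcal E_2>\Gamma^*_\pm$. Take each $r_j$ slightly below $\mathcal E_j$ and apply Theorem 1(a). ∎

## Appendix D. Proof of Theorem 4

**Part (a).** Take $0=t_0<t_1<\dots<t_J=c$ and $c_j=t_j-t_{j-1}$. Let $\iota$ be the least $j$ with $Z_j>0$, and let $\iota=J+1$ if there is none. For large $M$, set
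$$f=-M^\iota,\qquad \tau_j=M^{-j-1/2}.$$
If $Z_j>0$ then $\iota\le j$, so $\tau_j\mu_j\ge-M^{-1/2}$. Also,
$$\mathbb Ee^{\tau_jf}\le\mathbb P(\iota\le j)+e^{-\sqrt M}=1-e^{-t_j}+e^{-\sqrt M}.$$
Hence Theorem 1(a) applies for large $M$ whenever (6) holds.

Split $[0,c]$ into one interval per block, so that the increments of $\Gamma$ are proportional to the limiting shares of the blocks. Subdivide each interval finely. By convergence of Riemann sums, we can choose $r_j$ satisfying (6) such that the sum of $c_jr_j$ over each interval is $R$ times the share of its block.

Split each block into classes with sizes proportional to these $c_jr_j$, and take $d_j\sim\ell_b/r_j$ in block $b$. The supports are uniformly random within blocks, so $k_jd_j/m\to c_j$ in probability. ∎

**Part (c).** By the Gibbs variational principle, $\sup_f\{\mathbb E[Nf]-c\log\mathbb Ee^f\}=\Gamma_0(c)$. This function is continuous in $c$, so Theorem 1 gives both claims. ∎

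Part (b) rests on the following comparison. Write $\pi(s)=1-e^{-s}$.

**Lemma 3.** *Let $N$ be Poisson$(t)$ with $0<t\le2$. Every event $B$ of probability $p$ satisfies*
$$\mathbb E[N1_B]\le\int_0^t\min\{1,p/\pi(s)\}\,ds .$$

*Proof.* Put $p_j=\mathbb P(N\ge j)$. For $p\ge p_1$, the right side equals $t$ and the claim is trivial. For $p\le p_1$, it equals the concave function
$$-p\log p-(1-p)\log(1-p)+p\log(e^t-1).$$
The maximum of the left side is piecewise linear in $p$, with value $tp_{j-1}$ at the node $p_j$. So it suffices to check the nodes with $j\ge2$. Define
$$B_j=\frac{j\,\mathbb P(N=j)}{p_j},\qquad v_j=\frac{-\log(1-p_j)}{p_j},\qquad e_j=\mathbb E[N-j\mid N\ge j]=B_j+t-j .$$
The inequality at $p_j$ reads
$$D_j(t):=\log(p_1/p_j)+(1-p_j)v_j-B_j\ge0 .$$
From $t(\log p_j)'=B_j$ and $tB_j'=-B_je_j$, we get
$$tD_j'(t)=B_1-B_j(v_j-e_j).$$
We show that this is nonpositive on $(0,2]$.

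*Case $j\ge3$.* By likelihood ratio comparison, $e_j$ increases in $t$ and decreases in $j$. So $e_j$ is at most its value at $j=3$, $t=2$, which is below $0.68$. Since $v_j\ge1$,
$$B_j(v_j-e_j)\ge(3-t+e_j)(1-e_j)\ge0.32\,(3.68-t)\ge1-t/3\ge B_1 .$$
The last step holds at $t=0$ and $t=2$, and $B_1=t/(e^t-1)$ is convex.

*Case $j=2$.* Comparing power series shows that $B_2\ge2B_1$. The inequality $v_2-e_2\ge\frac12$ is equivalent to
$$\tfrac32-\log(1+t)-\tfrac12(3+t)e^{-t}\ge0 .$$
This function vanishes at $0$ and exceeds $0.06$ at $2$. Its derivative has the sign of $(1+t)(2+t)-2e^t$, which changes once, from positive to negative. So the inequality holds on $[0,2]$.

It remains to check $t=2$. Direct evaluation gives
$$D_2(2)>0.07,\qquad D_3(2)>0.12,\qquad D_4(2)>0.19,\qquad D_5(2)>0.34 .$$
For $j\ge5$, we have $p_j/p_{j+1}\ge3$ and $B_{j+1}-B_j\le1$, while $(1-p_j)v_j$ increases in $j$. Hence $D_{j+1}(2)\ge D_j(2)$. ∎

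**Part (b).** We bound (5), first for a single row type of load $c\le2$. Order the classes so that $\tau_1\ge\dots\ge\tau_J>\tau_{J+1}=0$. Put $t_j=c_1+\dots+c_j$, and let $\tau(s)=\tau_j$ on $(t_{j-1},t_j]$. The variable $N_j=Z_1+\dots+Z_j$ is Poisson$(t_j)$, and
$$\sum_j\tau_jZ_j=\sum_j(\tau_j-\tau_{j+1})N_j .$$

Enlarge the probability space so that $f$ is a nonincreasing function of a uniform variable $U$. Let
$$Y_t=\int_0^t\frac{1\{U\le\pi(s)\}}{\pi(s)}\,ds .$$
Then $\mathbb EY_{t_j}=\mathbb EN_j$. Lemma 3 says that $\mathbb E[N_j;U\le p]\le\mathbb E[Y_{t_j};U\le p]$ for every $p$. Integrating over the level sets of $f$ gives $\mathbb E[fN_j]\le\mathbb E[fY_{t_j}]$. Therefore
$$\mathbb E\Big[f\sum_j\tau_jZ_j\Big]\le\int_0^c\tau(s)\,\mathbb E[f\mid U\le\pi(s)]\,ds\le\int_0^c\Big(\log\mathbb Ee^{\tau(s)f}-\log\pi(s)\Big)ds,$$
where the second step is Jensen's inequality. So (5) is at most $\Gamma(c)$.

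With several row types, Jensen's inequality gives
$$\Lambda_j(\tau_j)\ge\mathbb E\big[\gamma_j(\mathsf s)\log\mathbb E(e^{\tau_jf}\mid\mathsf s)\big].$$
Apply the previous bound to each type. Since $\Gamma$ is concave, (5) is again at most $\Gamma(c)$.

Finally, suppose that $S$ is convexly recoverable with probability not tending to zero. Theorem 1(b) gives
$$(1-\eta)\sum_jc_j(r_j-6\eta)\le\Gamma((1-\eta)c)\le\Gamma(c).$$
Letting $\eta\to0$ yields $R\le\Gamma(c)$. ∎
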